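# Differentially Private Regression under Unknown Linear Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are dependent, one person can influence every record, so protecting one record does not protect that person. We study linear regression in which individual inputs spread over time, or over a public network, through a linear system of known order $r$ with unknown coefficients. We require differential privacy with respect to the inputs, for changes of any size and for every such system, stable or not.

For accuracy we assume Gaussian inputs, noise independent of the covariates, and a signal-to-noise condition. For time series and symmetric networks with $r\le d$, an inefficient estimator then has error $\alpha$ from $\widetilde O(d/\alpha^2+(r+1)d/(\alpha\epsilon))$ records. No mixing time enters this bound. For time series under pure privacy, it is optimal up to one logarithm. We also give a polynomial-time estimator, with a larger privacy term, for time series that are well conditioned on one known frequency band. Both estimators allow random-walk and explosive covariates.

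## 1 Introduction

Milionis, Kalavasis, Fotakis and Ioannidis (2022) showed that differentially private (DP) regression can be carried out efficiently with unbounded Gaussian covariates. For independent records, the sample complexity has since been determined up to logarithmic factors. They also proposed studying dependent feature vectors, and this is the direction we take.

Dependence changes what must be hidden. Suppose that $x_t=Ax_{t-1}+\xi_t$, where person $t$ contributes $\xi_t$. Changing $\xi_s$ by $v$ changes every later covariate by $A^{t-s}v$, and the later responses change with it. An algorithm can be DP for each record and still expose $\xi_s$. For example, if $A=I$, a private mean of the later covariates reveals a large $v$.

Two natural remedies fail. Group privacy requires the effect of an input to die out, which does not happen with unit or explosive roots. Recovering the inputs first requires knowing $A$, and any error in $A$ lets a large enough $v$ spread through the recovered inputs.

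We show that the analyst does not need to know the dynamics or to assume that they mix. The cost of hiding a person's whole effect is governed by the order of the recurrence that this effect obeys.

### 1.1 Contributions

**Question 1.** *Can regression hide every downstream effect of an individual when the dependence between records is unknown and need not decay?*

We consider linear systems of order $r$ over time or over a known network. These include ARMA processes, spatial autoregressions, and every first-order vector autoregression in $\mathbb R^d$ (with $r\le d$). An algorithm is *input-private* if it is DP as a function of the inputs under every such system. This is a worst-case guarantee, and it implies record-level DP.

**Informal Theorem 1.** *Consider a time series or a symmetric network, with $r\le d$. Assume Gaussian inputs, noise independent of the covariates, and the signal-to-noise condition of Assumption 1. An inefficient input-private algorithm estimates the coefficient vector to Euclidean error $\alpha$ from*
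$$n=\widetilde O\Big(\frac d{\alpha^2}+\frac{(r+1)d}{\alpha\epsilon}\Big)$$
*records. Pure privacy needs a bound on the coefficient vector, and approximate privacy needs none.*

For constant $r$, this is the sample complexity for independent records, although one input may now change all $n$ records by arbitrary amounts.

**Informal Theorem 2.** *For time series, pure input privacy requires $\Omega(d/\alpha^2+(r+1)d/(\alpha\epsilon))$ records. Approximate input privacy with $\delta\le\epsilon^2/(2d)$ requires $\Omega(\sqrt{r+1}\,d/(\alpha\epsilon))$.*

At order $r=d$, the term $d^{3/2}/(\alpha\epsilon)$ in the bounds of Milionis et al. is therefore unavoidable.

**Informal Theorem 3.** *For Gaussian time series with noise independent of the covariates, a bounded coefficient vector, and a transfer function that is well conditioned on a known frequency band, a polynomial-time $(\epsilon,\delta)$-input-private algorithm has error $\alpha$ from $\widetilde O(d/\alpha^2+(r+1)d^{3/2}/(\alpha\epsilon^2))$ records.*

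For both algorithms, the error caused by privacy decays as $\widetilde O(1/n)$, faster than the sampling error. We know of no earlier regression estimator that protects inputs under unknown, possibly unstable dynamics.

## 2 Related Work

**Private Regression.** After Milionis et al. (2022), the dependence on $d$ for independent records was settled by the estimators of Liu, Kong and Oh (2022) and Brown et al. (2024), and the lower bound of Cai, Wang and Zhang (2023). See also Anderson et al. (2025). The estimator of Brown et al. is accurate on any dataset with small leverages and residuals, dependent or not, but it protects one row. Sopa, Avella Medina and Rush (2026) treat longitudinal data and protect the block of records that belongs to one user.

**Privacy under Dependence.** Kifer and Machanavajjhala (2011) observed that evidence of a person's participation can extend beyond that person's record. Our definition follows this observation and the causal reading of DP by Tschantz, Sen and Datta (2020). The closest formulation is that of Le Ny and Pappas (2014). They protect bounded changes to the input of a *known* linear system, with noise calibrated to its gain. Song, Wang and Chaudhuri (2017) obtain a distributional guarantee for Markov chains, with noise that grows as mixing slows.

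**Estimation without Mixing.** Without privacy, linear systems can be learned without mixing (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Sequences obeying an unknown recurrence of order $r$ are about as easy to denoise as $r$-sparse vectors (Ostrovskii, 2024, continuing work of Nemirovski). That phenomenon motivates our first estimator.

**Techniques.** We turn identifiability into privacy by the method of Asi and Duchi (2020), Asi, Ullman and Zakynthinou (2023), and Hopkins et al. (2023), with a truncation in the spirit of Brown et al. (2021). The efficient algorithm uses propose-test-release (Dwork and Lei, 2009), a graded score like that of Brown, Hopkins and Smith (2023), Kronecker's classical rank bound for Hankel matrices, and a form of wavelet shrinkage (Donoho and Johnstone, 1994). The lower bounds reduce to packing with couplings (Hardt and Talwar, 2010; Acharya, Sun and Zhang, 2021) and to the score attack of Cai, Wang and Zhang. The main new ingredients are Lemma 8 and Proposition 9.

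## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants. Throughout, $0\le r<n$, $\bar r=r+1$, $L=\log n$, $\alpha,\epsilon\in(0,1]$ and $\delta\le0.1$. An estimator is *$\alpha$-accurate* if $\|\hat\beta-\beta\|\le\alpha$ with probability at least $0.9$. Running times count real arithmetic operations.

**Differential Privacy** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP for a symmetric neighbor relation if $\Pr[\mathcal A(Z)\in S]\le e^\epsilon\Pr[\mathcal A(Z')\in S]+\delta$ for all neighbors $Z,Z'$ and all events $S$. By default, neighbors differ in one row.

**Fact 1** (see Dwork and Roth, 2014). For any neighbor relation:

- Sampling an outcome with weight $e^{-\epsilon s/2}$, where the score $s$ has sensitivity 1, is $(\epsilon,0)$-DP.
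- Adding $\mathrm{Lap}(1/\epsilon)$ noise to a statistic of sensitivity 1 is $(\epsilon,0)$-DP.
- For $\epsilon<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to a statistic of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.

Privacy parameters add under composition.

## 4 Problem Formulation

**Linear Spillovers.** Fix a public matrix $N\in\mathbb R^{n\times n}$. For time series, $N$ is the *shift*: $(Nv)_t=v_{t-1}$ and $(Nv)_1=0$. For networks, it is a weighted adjacency matrix. Person $i$ holds row $i$ of an input matrix $W\in\mathbb R^{n\times p}$. A *system of order $r$* produces the output $Z$ defined by
$$q(N)Z=\sum_{j=0}^rN^jWB_j,\qquad q(z)=1-\sum_{j=1}^ra_jz^j.\tag{1}$$
The width $p$, the real scalars $a_j$ and the real matrices $B_j$ are arbitrary, provided $q(N)$ is invertible. The analyst knows $N$ and $r$ and sees only $Z=[X\ \ y]\in\mathbb R^{n\times(d+1)}$.

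For example, the vector autoregression $X=NXA^\top+\Xi$ has the form (1), with $q$ the reversed minimal polynomial of $A$. Its order is at most $d$, and it is 1 for a random walk in any dimension.

**Definition 1 (Input privacy).** $\mathcal A$ is *$(\epsilon,\delta)$-input-private of order $r$* if, for every system of order $r$, the map $W\mapsto\mathcal A(Z)$ is $(\epsilon,\delta)$-DP.

A *ripple of order $r$* is a matrix whose columns all lie in one of the spaces
$$V_{q,i}=\mathrm{span}\{q(N)^{-1}N^je_i:0\le j\le r\}.$$

**Lemma 1.** *$\mathcal A$ is input-private if and only if it is DP for pairs of datasets that differ by a ripple.*

*Proof.* Changing row $i$ of $W$ adds a ripple to $Z$. Conversely, fix $Z$ and $\Delta=q(N)^{-1}\sum_jN^je_iv_j^\top$. Let $B_0$ be the identity with the row $v_0^\top$ appended. For $j\ge1$, let $B_j$ be the zero matrix with the row $v_j^\top$ appended. The neighboring inputs $[q(N)Z\ \ 0]$ and $[q(N)Z\ \ e_i]$ produce $Z$ and $Z+\Delta$. ∎

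Taking $q=1$ shows that input privacy implies record-level DP.

**Regression.** The following conditions are used only for accuracy. In the *Gaussian model*, $y=X\beta+\eta$, where $[X\ \ \eta]$ is the output of a system of order $r$. The inputs are i.i.d. $\mathcal N(\mu,I_p)$ with $\mu$ arbitrary, and no input coordinate feeds both $X$ and $\eta$. Then $[X\ \ y]$ is also the output of a system of order $r$. Write $\Gamma_b=\mathrm{Cov}(Xb)$ and $\Gamma_\eta=\mathrm{Cov}(\eta)$. Both are $n\times n$ matrices.

**Assumption 1.** The Gaussian model holds. For every unit $b\in\mathbb R^d$, at least $0.9n$ eigenvalues of $\Gamma_b$ are at least 1. At least $0.9n$ eigenvalues of $\Gamma_\eta$ are at most 1.

For independent records, this says that the covariates have covariance at least $I$ and the noise has variance at most 1. There is no upper bound on the covariates, and the noise may be nonstationary. For $x_t=Ax_{t-1}+\xi_t$, the map from $X$ to the innovations has norm at most $1+\|A\|$. The condition on $X$ therefore holds whenever $\mathrm{Cov}(\xi_t)\succeq(1+\|A\|)^2I$, wherever the eigenvalues of $A$ lie.

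For the efficient algorithm, let $G_X(z)$ and $G_\eta(z)$ be the two column blocks of the transfer function $\sum_jz^jB_j/q(z)$ of $[X\ \ \eta]$.

**Assumption 2.** The Gaussian model holds and $N$ is the shift. The analyst knows a frequency $\omega_0$ and a number $\kappa\ge2$ such that $\|\beta\|\le\kappa$ and, for all $z=e^{i\omega}$ with $|\omega-\omega_0|\le1/\kappa$,
$$q(z)\ne0,\qquad I\preceq G_X(z)^*G_X(z)\preceq\kappa^2I,\qquad\|G_\eta(z)\|\le\kappa.$$

Nothing is assumed at other frequencies. For a vector autoregression, suppose that $\|A\|$, $\|(I+A)^{-1}\|$ and the condition number of $\mathrm{Cov}(\xi_t)$ are $O(1)$. After rescaling $X$, the condition on $G_X$ then holds with $\omega_0=\pi$ and $\kappa=O(1)$. This includes $A=I$ and $A=2I$.

## 5 Main Results

### 5.1 Arbitrary Linear Dynamics

Let $m=2r+1$ if $N$ is the shift or is symmetric, and $m=(r+1)^2$ otherwise.

**Theorem 2 (Privacy and Accuracy without Mixing).** *Let $N$ be arbitrary and suppose that*
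$$n\ge CL\Big(\frac{d+m}{\alpha^2}+\frac{\bar rd}{\alpha\epsilon}+\frac{\bar r\,T}{\epsilon}\Big).$$

*(a) If $T=d\log R$ with $R\ge1$, there is an $(\epsilon,0)$-input-private algorithm of order $r$ that is $\alpha$-accurate under Assumption 1 whenever $\|\beta\|\le R$.*

*(b) If $T=\log(1/\delta)$, there is an $(\epsilon,\delta)$-input-private algorithm of order $r$ that is $\alpha$-accurate under Assumption 1 for every $\beta\in\mathbb R^d$.*

The proof is in Appendix B.

### 5.2 Lower Bounds

**Theorem 3 (Necessary Sample Sizes).** *Let $N$ be the shift and let $\mathcal A$ be $(\epsilon,\delta)$-input-private of order $r$. In (a) and (b), the rows of $[X\ \ \eta]$ are i.i.d. standard Gaussian.*

*(a) Let $\delta=0$, $R\ge1$ and $\alpha\le c$. If $\mathcal A$ is $\alpha$-accurate for all $\|\beta\|\le R$, then*
$$n\ge c\Big(\frac d{\alpha^2}+\frac{\bar rd}{\alpha\epsilon}+\frac{\bar rd\log R}\epsilon\Big).$$

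*(b) Let $\delta\le\epsilon^2/(2d)$. If $\mathcal A$ is $\alpha$-accurate for all $\beta$, then $n\ge c\sqrt{\bar r}\,d/(\alpha\epsilon)$.*

*(c) Let $d=1$, $r\ge1$ and $\delta\le0.02$. Let $x_t=ax_{t-1}+\xi_t$ with $a>1$, where all $\xi_t,\eta_t$ are independent standard Gaussians. If $\mathcal A$ is $\alpha$-accurate for all $\beta$, then $\alpha\ge\frac14\sqrt{(a^2-1)/n}$.*

Part (a) matches Theorem 2(a) up to the factor $L$ when $r\le d$. In the setting of (c), ordinary least squares has error of order $a^{-n}$. Input privacy thus removes the exponential accuracy that explosive covariates otherwise give. This explains why Assumption 1 measures the signal by the bulk of the spectrum. The proof is in Appendix C.

### 5.3 A Polynomial-Time Estimator

Like Milionis et al., we release a second-moment matrix and solve the normal equations. The clipping step is new.

**Algorithm 1: Input-private least squares for time series.**

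1. Apply a public band-pass filter $\psi(N)$, centered at $\omega_0$, to $Z$.
2. On every dyadic window, form the block Hankel matrix of the filtered data and suppress its large singular values. Extract a local second-moment matrix.
3. Compare each local matrix with those of its subwindows, and privately test that few discrepancies are large. If the test fails, output $\perp$.
4. Add up the finest-scale matrices and the clipped discrepancies. Add Gaussian noise to obtain $\widetilde S$.
5. Output $\hat\beta=\widetilde S_{XX}^{-1}\widetilde S_{Xy}$.

**Theorem 4 (Privacy and Accuracy of Algorithm 1).** *For time series and $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-input-private of order $r$. Under Assumption 2, it is $\alpha$-accurate and runs in $\mathrm{poly}(n)$ time provided*
$$n\ge C\Big(\frac{\kappa^6d}{\alpha^2}+\frac{\kappa^8\,\bar r\,d^{3/2}L^4\log^{3/2}(1/\delta)}{\alpha\epsilon^2}\Big).$$

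Appendix D gives the exact steps, the parameters and the proof.

## 6 Technical Overview

### 6.1 Theorem 2: Proof Sketch

A sum of $j$ ripples may be dense and huge, but its columns lie in a subspace described by $O(j\bar r)$ parameters. White noise has energy only $O(j\bar rL)$ in every such subspace.

The data are far from white, and two explanations of the same data may involve very different dynamics. We therefore whiten by the *sum* of the covariances in the two explanations. In that geometry, both explanations have covariance at most the identity, so removing the ripple subspace changes little. Together they still retain $\Omega(n)$ signal. Their coefficients must then agree to within $\widetilde O(\sqrt{(d+m)/n}+j\bar r/n)$. The exponential mechanism applies this bound with $j\approx d/\epsilon$.

### 6.2 Theorem 3: Proof Sketch

Independent Gaussian records remain independent in the Fourier basis. A single ripple can overwrite any $\lfloor r/2\rfloor$ Fourier rows, so input privacy forces group privacy there. The exponentially growing part of an explosive trajectory is also a single ripple, so a private algorithm cannot rely on it.

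### 6.3 Theorem 4: Proof Sketch

On a window that avoids its endpoints, a ripple changes the Hankel matrix by a matrix of rank at most its order plus one. A bounded rational function of low degree turns this into a bounded change, whatever the size of the ripple.

No single window length suffices. With short windows, too many are affected. With long windows, the one containing the onset may change in full rank. We use all lengths at once and clip the discrepancies between consecutive scales. The sum telescopes to the few long windows that avoid the endpoints, up to corrections that the test controls.

## 7 Conclusion

For the Gaussian models studied here, hiding all of a person's linear downstream effects costs a factor of the order of the system, up to a logarithm, in the privacy term. The duration and size of those effects do not matter. Natural next steps are nonlinear propagation and unknown networks.

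### 7.1 Limitations

The matrix $N$ and an upper bound on the order must be public. Accuracy requires Gaussian inputs and noise independent of the covariates, so lagged responses are not covered as regressors. Theorem 2 is not computationally efficient. Under approximate privacy, its dependence on $\bar r$ exceeds our lower bound by a factor $\sqrt{\bar r}$. Theorem 4 needs a known frequency band, and we do not claim that its dependence on $d$, $\kappa$ or $\epsilon$ is optimal.

## A Additional Preliminaries

**Fact 2** (Warren, 1968; Pollack and Roy, 1993). Any $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(CsD)^k$ sign patterns in $\{-,0,+\}^s$.

**Fact 3** (Hanson–Wright; see Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$ and a fixed matrix $F$, with probability at least $1-2e^{-t}$,
$$|g^\top Fg-\operatorname{tr}F|\le C(\sqrt t\|F\|_F+t\|F\|).$$

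**Fact 4** (Narayanan, 2023, Proposition 3.11). If the laws of real random variables $U,U'$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions, with $\epsilon\le1$ and $\delta\le1/2$, then
$$|\mathbb EU-\mathbb EU'|\le2\epsilon\,\mathbb E|U'|+2\sqrt{\delta\,\mathbb E[U^2+U'^2]}.$$

**Lemma 5 (Polynomial families).** *Let $g$ be a standard Gaussian vector and $f$ a polynomial map on $\mathbb R^k$. Suppose that $n\ge C$ and that $k$, $\deg f$ and $\dim g$ are at most $n^3$. With probability at least $1-n^{-5k}$, the following holds at every point of $\mathbb R^k$:*

*(a) if $f$ is vector valued, $\langle f,g\rangle^2\le CkL\|f\|^2$;*

*(b) if $f$ is matrix valued, $|g^\top fg-\operatorname{tr}f|\le C(\sqrt{kL}\|f\|_F+kL\|f\|)$.*

*Proof.* View $f$ as a vector with at most $n^6$ coordinates. Record the signs of $f_i$ and of $f_i^2-u^2\sum_lf_l^2$, for all $i$ and all $u\in n^{-10}\mathbb Z\cap[0,1]$. If two points with $f\ne0$ have the same signs, their normalized values are within Euclidean distance $n^{-7}$. By Fact 2, the normalized values have an $n^{-7}$-net of size $e^{CkL}$.

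Apply the Gaussian tail bound or Fact 3 on this net, with $t$ a large multiple of $kL$. Outside an event of probability $e^{-cn^5}$, we have $\|g\|^2\le n^5$. Rounding to the net then changes the normalized linear or quadratic form by $O(1)$ and the operator norm by at most $n^{-7}$. ∎

Both conclusions are homogeneous in $f$. They therefore also hold for rational maps, after clearing a common denominator.

## B Proof of Theorem 2

In this appendix we also allow the index $i=0$ in ripples, with $e_0=(1,\dots,1)^\top$. This only strengthens the privacy guarantee. By (1), it makes $\mathbb EZ$ a single ripple.

### B.1 Typical Datasets

A scalar output of a system with coefficient vectors $b_0,\dots,b_r$ has covariance
$$\Gamma=q(N)^{-1}\Big(\sum_{j,l}\langle b_j,b_l\rangle N^j(N^l)^\top\Big)q(N)^{-\top}.$$
We choose a linear space $\mathcal T$ of symmetric matrices, of dimension at most $m$, and set
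$$\mathcal K=\{q(N)^{-1}Uq(N)^{-\top}:\ q\text{ as in (1)},\ U\in\mathcal T,\ U\succeq0\}.$$
The choice ensures that every such $\Gamma$ has an *envelope* $K\in\mathcal K$, meaning that $K-\Gamma$ is positive semidefinite of rank at most $r$.

- If $N$ is not the shift, let $\mathcal T$ be spanned by the matrices $N^j(N^l)^\top+N^l(N^j)^\top$, and take $K=\Gamma$. For symmetric $N$, this space is spanned by $I,N,\dots,N^{2r}$.
- If $N$ is the shift, let $\mathcal T$ consist of the symmetric Toeplitz matrices of bandwidth $r$. Including inputs at times $1-r,\dots,0$ makes the moving average on the right of (1) stationary, with covariance in $\mathcal T$. This adds a positive semidefinite matrix supported on the first $r$ coordinates.

Let $\mathcal H$ be the set of matrices $tI+K_1+K_2+K_3+K_4$ with $t>0$ and $K_i\in\mathcal K$. For $H\in\mathcal H$, put $\langle u,v\rangle_H=u^\top H^{-1}v$, and let $P_V$ be the orthogonal projection onto $V$ in this inner product. Let $\mathcal V_j$ be the set of sums of $j$ spaces $V_{q,i}$, each with its own $q$ and $i$. For a large constant $C_1$, set
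$$E_j=C_1\big(\sqrt{n(d+m)L}+j\bar rL\big).$$

**Definition 6.** A deterministic pair $(X,\eta)$ is *typical* if some model satisfying Assumption 1 has covariances $\Gamma_b,\Gamma_\eta$ with the following property. Whenever $b\in\mathbb R^d$, $\tau\in\mathbb R$ and $H\in\mathcal H$ satisfy $\Gamma_b\preceq H$ and $\tau^2\Gamma_\eta\preceq H$,
$$|\langle Xb,\tau\eta\rangle_H|\le E_0,\qquad\big|\|Xb\|_H^2-\operatorname{tr}(H^{-1}\Gamma_b)\big|\le E_0,\tag{2}$$
$$\|P_VXb\|_H^2\le E_j,\qquad\|P_V\tau\eta\|_H^2\le E_j\qquad(V\in\mathcal V_j,\ j\le n).\tag{3}$$
A vector $\beta$ *explains* the dataset $[X\ \ y]$ if $(X,y-X\beta)$ is typical.

**Lemma 7.** *Under the hypotheses of Theorem 2, $(X-\mathbb EX,\eta-\mathbb E\eta)$ is typical with probability at least $0.99$.*

*Proof.* Take the variables to be centered, and use the true model in Definition 6. Write $Xb=J_bg$ and $\eta=J_\eta g$, where $g$ is standard Gaussian in dimension $n(d+1)$. Here $J_b$ is linear in $b$, and $J_bJ_\eta^\top=0$ by independence.

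The triple $(b,\tau,H)$ is described by $O(d+m)$ real parameters. By Cramer's rule, $H^{-1}$ is a rational function of them of degree $O(n^2)$.

The quadratic forms in (2) have matrices $\tau J_b^\top H^{-1}J_\eta$ and $J_b^\top H^{-1}J_b$. Their traces are $0$ and $\operatorname{tr}(H^{-1}\Gamma_b)$. Under the conditions on $H$, each has operator norm at most 1 and rank at most $n$. Lemma 5(b) gives (2), since $(d+m)L\le n$.

For (3), note that $\|P_VXb\|_H=\sup_{s\in V\setminus\{0\}}\langle s,Xb\rangle_H/\|s\|_H$. We have $\langle s,Xb\rangle_H=\langle f,g\rangle$ for $f=J_b^\top H^{-1}s$, and $\|f\|\le\|s\|_H$. Once the $j$ indices of the ripple spaces are fixed, $s$ is a rational function of degree $O(n^2)$ in $j(2r+1)$ further parameters. Lemma 5(a) bounds the squared supremum by $C(d+m+j\bar r)L\le E_j$. The same argument applies to $\tau\eta$. The total failure probability in (3) is at most $\sum_{j\ge1}2(n+1)^jn^{-5j}$. ∎

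### B.2 Identifiability

The next lemma is deterministic. The two explanations in it may involve unrelated systems.

**Lemma 8.** *Suppose that $\beta$ explains $Z$, that $\beta'$ explains $Z'$, and that $Z-Z'$ is a sum of $j$ ripples. If $E_j\le n/100$, then $\|\beta-\beta'\|\le80E_j/n$.*

*Proof.* Let $(X,\eta)$ and $(X',\eta')$ be the two typical pairs. Put $b=\beta-\beta'$ and $\tau=\|b\|$, and assume $\tau>0$. Let $u=Xb$ and $u'=X'b$. The columns of $Z-Z'$ lie in some $V\in\mathcal V_j$, so
$$u\equiv u'\equiv\eta'-\eta\pmod V.\tag{4}$$
Let $K,K',K_\eta,K'_\eta$ be envelopes of $\Gamma_b,\Gamma_b',\Gamma_\eta,\Gamma'_\eta$, and set
$$H=K+K'+\tau^2(I+K_\eta+K_\eta').$$
Then (2) and (3) apply to both pairs with this same $H$. Let $\Pi=I-P_V$ and $Y=\|\Pi u\|_H^2=\|\Pi u'\|_H^2$.

*Upper bound on $Y$.* By (4),
$$\tau Y=\langle\Pi u',\Pi\tau\eta'\rangle_H-\langle\Pi u,\Pi\tau\eta\rangle_H.$$
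Each term is an inner product from (2) minus an inner product of two projections from (3). Hence $\tau Y\le4E_j$.

*Lower bound on $Y$.* By (2) and (3),
$$2Y\ge\operatorname{tr}\big(H^{-1}(\Gamma_b+\Gamma'_b)\big)-4E_j\ge\operatorname{tr}\big(H^{-1}(K+K')\big)-2r-4E_j.$$
The second step holds because $K-\Gamma_b$ and $K'-\Gamma_b'$ have rank at most $r$ and lie between $0$ and $H$.

Now intersect five subspaces: the span of the eigenvectors of $\Gamma_b$ with eigenvalue at least $\tau^2$, the two spans of the eigenvectors of $\Gamma_\eta$ and of $\Gamma'_\eta$ with eigenvalue at most 1, and the kernels of $K_\eta-\Gamma_\eta$ and $K'_\eta-\Gamma'_\eta$. By Assumption 1, the intersection has dimension at least $0.7n-2r$. Every $s$ in it satisfies
$$s^\top Hs\le s^\top(K+K')s+3\tau^2\|s\|^2\le4s^\top(K+K')s.$$
By the Courant–Fischer theorem, $\operatorname{tr}(H^{-1}(K+K'))\ge(0.7n-2r)/4$. Since $r\le E_j$, we get $2Y\ge0.175n-6.5E_j\ge n/10$. Together with $\tau Y\le4E_j$, this proves the lemma. ∎

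### B.3 The Algorithm and Its Privacy

Every point of $\mathbb R^d$ is within $\alpha/2$ of the grid $(\alpha/\sqrt d)\mathbb Z^d$. By a volume comparison, a ball of radius $t\ge\alpha$ contains at most $(Ct/\alpha)^d$ grid points.

For a grid point $\theta$, let $s(Z,\theta)$ be the least number of ripples that turn $Z$ into a dataset explained by a vector within $\alpha/2$ of $\theta$. This score is at most $n$, and adding a ripple to $Z$ changes it by at most 1. It is semialgebraic in $Z$, hence measurable, because models with $p\le\bar r(d+1)$ realize all possible covariances.

**Part (a).** The candidates are the grid points of norm at most $R+\alpha$. Sample one with weight $e^{-\epsilon s(Z,\theta)/2}$. Privacy follows from Fact 1 and Lemma 1.

**Part (b).** The sample size gives $E_0\le\alpha n/320$. Let $k$ be the largest integer with $E_{2k}\le n/100$, so that $k\ge cn/(\bar rL)$. The candidates are the grid points of score at most $k$, together with a symbol $\perp$ of score $k/2$. Sample with the same weights.

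For *every* dataset, Lemma 8 shows that the candidate grid points have diameter at most 2. There are therefore at most $(C/\alpha)^d$ of them.

Let $P,P'$ be the output laws on two neighbors. A candidate that belongs to only one neighbor has score exactly $k$. Comparing with the weight of $\perp$, such candidates have total probability at most
$$\delta_0=(C/\alpha)^de^{-\epsilon k/4}\le\delta/2.$$
On common candidates, the weights agree up to a factor $e^{\epsilon/2}$. Every set $S$ of common candidates thus satisfies $(1-\delta_0)P(S)\le e^\epsilon P'(S)$. It follows that $P(S)\le e^\epsilon P'(S)+2\delta_0$ for every event $S$.

### B.4 Accuracy

On the event of Lemma 7, $\beta$ explains $Z-\mathbb EZ$, which is one ripple away from $Z$. So some candidate has score at most 1.

Suppose that $\theta$ has score $j$ and $\|\theta-\beta\|=t\ge\alpha$. By Lemma 8, either $E_{j+1}>n/100$ or $E_{j+1}\ge tn/160$. Since $E_0\le\alpha n/320$,
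$$j+1\ge Q\min(t,1),\qquad Q=\frac n{320C_1\bar rL}.$$
Let $M_0$ bound the number of candidate grid points. It is $(CR/\alpha)^d$ in (a) and $(C/\alpha)^d$ in (b). Summing over dyadic shells, the probability of choosing a point farther than $\alpha$ from $\beta$ is at most
$$e^\epsilon\Big(\sum_{i\ge0}(C2^i)^de^{-\epsilon Q2^i\alpha/2}+M_0e^{-\epsilon Q/2}\Big).$$
The sample size makes this at most $0.01$. In (b), $\perp$ has probability at most $e^{\epsilon/2-\epsilon k/4}\le0.01$. ∎

## C Proof of Theorem 3

**Part (a).** The term $d/\alpha^2$ is the classical non-private bound.

If $r\le1$, use the standard basis of $\mathbb R^n$ and put $g=1$. Otherwise, use the real orthonormal Fourier basis and put $g=\lfloor r/2\rfloor$. In both cases $g\ge\bar r/4$. The rows of $Z$ in this basis are i.i.d. with their original Gaussian law.

Changing any $g$ of these rows adds a single ripple. This is clear for the standard basis. For the Fourier basis, a sinusoid of frequency $\omega$ obeys the recurrence with polynomial $1-2z\cos\omega+z^2$. Let $q$ be the product of the $g$ relevant polynomials, and let $\Delta$ be the change in $Z$. Then $q(N)\Delta$ is supported on the first $2g\le r$ rows, so the columns of $\Delta$ lie in $V_{q,1}$.

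For $t\le R$, choose $M\ge(t/3\alpha)^d$ vectors in the ball of radius $t$, at mutual distance more than $2\alpha$. For each such $\beta$, the laws of one row under $\beta$ and under $0$ are within total variation distance $t/2$. Couple the rows optimally. By Markov's inequality, with probability at least $3/4$ at most $h=\min(n,2nt)$ rows differ. Group privacy gives
$$\Pr_0\big[\|\hat\beta-\beta\|\le\alpha\big]\ge(0.9-0.25)e^{-\epsilon(h/g+1)}.$$
These $M$ events are disjoint, so $\epsilon h/g\ge\log(0.65M)-1$. Take $\alpha\le1/30$. The choice $t=30\alpha$ gives $n\ge cgd/(\alpha\epsilon)$, and the choice $t=R$ gives $n\ge gd\log R/\epsilon$.

**Part (b).** Draw $\beta\sim\mathcal N(0,25\alpha^2I/d)$. Let $u=\hat\beta/\|\hat\beta\|$, with $u=0$ when this is undefined. On success, $\langle u,\beta\rangle\ge\|\beta\|-2\alpha$, and in all cases $\langle u,\beta\rangle\ge-\|\beta\|$. Since $\mathbb E\|\beta\|\ge5\alpha\sqrt{2/\pi}$,
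$$\mathbb E\langle u,\beta\rangle\ge0.8\,\mathbb E\|\beta\|-2\alpha\ge\alpha.$$
The gradient of the log-likelihood in $\beta$ is $\sum_t\eta_tx_t$. Gaussian integration by parts gives
$$\mathbb E\Big\langle u,\sum_t\eta_tx_t\Big\rangle=\frac d{25\alpha^2}\,\mathbb E\langle u,\beta\rangle\ge\frac d{25\alpha}.$$

Split the times into at most $2n/\bar r$ intervals of length at most $\bar r$. Resampling the rows in one interval $I$ adds a ripple with $q=1$. Let $u'$ be the value of $u$ after this resampling. Put $U=\langle u,\sum_{t\in I}\eta_tx_t\rangle$, and define $U'$ with $u'$ in place of $u$. Then $\mathbb EU'=0$, $\mathbb EU'^2\le\bar r$ and $\mathbb EU^2\le\bar rd$. Fact 4 gives $\mathbb EU\le4\epsilon\sqrt{\bar r}$. Summing over the intervals yields $d/(25\alpha)\le8\epsilon n/\sqrt{\bar r}$.

**Part (c).** Let $\tilde x_t=-\sum_{j=1}^{n-t}a^{-j}\xi_{t+j}$. Then $x_t-\tilde x_t=a^t\sum_{s\le n}a^{-s}\xi_s$, so $[x\ \ \beta x+\eta]$ and $[\tilde x\ \ \beta\tilde x+\eta]$ differ by one ripple. On the second dataset, $\mathcal A$ therefore fails with probability at most $0.1e+0.02<0.3$.

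The laws of that dataset under $\beta=0$ and $\beta=3\alpha$ must then have total variation distance at least $0.4$. Their KL divergence is
$$\tfrac92\alpha^2\,\mathbb E\|\tilde x\|^2\le\tfrac92\alpha^2n/(a^2-1).$$
Pinsker's inequality gives the claim. ∎

## D Proof of Theorem 4

Throughout this appendix, $N$ is the shift.

### D.1 Private Second Moments

We first specify Steps 2–4 for an arbitrary order $\rho$ and clipping level $\lambda$. Write $z_t\in\mathbb R^{d+1}$ for the rows of the data, extended by zero outside $[1,n]$. Set
$$J=\lceil\log_2n\rceil,\qquad\nu=J+1,\qquad\Lambda=2\nu(\rho+1)\lambda,\qquad k=\lceil20\log(1/\delta)/\epsilon\rceil.$$

**Windows.** For $h\in\{1,2,4,\dots,2^J\}$ and $o\in h\mathbb Z$, the window $I=(o,h)$ covers the times $[o-h+1,o+h-1]$. Let $\mathsf H_I$ be the matrix with the $h$ rows
$$h^{-1/2}(z_t^\top,\dots,z_{t+h-1}^\top),\qquad t=o-h+1,\dots,o.$$
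Let $\operatorname{ptr}$ denote the sum of the diagonal $(d+1)\times(d+1)$ blocks of a matrix. This operation does not increase the nuclear norm, and
$$\operatorname{ptr}(\mathsf H_I^\top\mathsf H_I)=\sum_t(1-|t-o|/h)_+\,z_tz_t^\top.\tag{5}$$
Define
$$F_I=\operatorname{ptr}\varphi(\mathsf H_I^\top\mathsf H_I),\qquad\varphi(x)=\frac x{1+(x/\lambda)^\nu}.$$

**Discrepancies.** The *children* of $(o,2h)$ are $(o-h,h)$, $(o,h)$ and $(o+h,h)$, with weights $\frac12,1,\frac12$. Children are contained in their parents. Each window below the top level receives total weight 1 from its parents. For a window with $h\ge2$, let $D_I$ be $F_I$ minus the weighted sum of $F$ over its children. The corresponding discrepancy of the matrices (5) is zero, because the triangular weights obey the same refinement rule.

**Release.** Let $\operatorname{clip}$ be the projection onto the Frobenius ball of radius $3k\Lambda$, and set
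$$\widehat S=\sum_{I:\,h=1}F_I+\sum_{I:\,h\ge2}\operatorname{clip}(D_I),$$
$$s=\min\big\{j\in\mathbb Z_{\ge0}:\ \#\{I:\|D_I\|_F>3j\Lambda\}\le4Jj\big\}.$$
If $s+\mathrm{Lap}(2/\epsilon)>k/2$, output $\perp$. Otherwise output $\widetilde S$, obtained by adding to each entry of $\widehat S$ independent Gaussian noise of standard deviation $120kJ\Lambda\sqrt{2\log(1.25/\delta)}/\epsilon$. Only $O(n)$ windows meet $[1,n]$, so the computation takes polynomial time.

**Proposition 9.** *This procedure is $(\epsilon,\delta)$-DP for ripples of order $\rho$. Suppose its input is within two such ripples of a matrix $Z^\circ$ that satisfies $\|\mathsf H_I\|^2\le\lambda/2$ on every window. Then, with probability at least $0.98$,*
$$\|\widetilde S-Z^{\circ\top}Z^\circ\|\le C\sqrt d\,(\rho+1)\lambda L^2\log^{3/2}(1/\delta)/\epsilon^2.$$

*Proof.* Fix two datasets that differ by a ripple $\Delta$ with columns in $V_{q,i}$. Call a window *cut* if it contains both $i-1$ and $i$, or both $n$ and $n+1$. There are at most $4J$ cut windows, and none has $h=1$. The parents of a cut window are cut.

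*Uncut windows.* An uncut window is either disjoint from $[i,n]$ or contained in it. In the first case, $\Delta$ vanishes on it. In the second case, the recurrence $q$ expresses every row of $\mathsf H_I(\Delta)$ after the first $\rho+1$ as a combination of earlier rows. In both cases, $\mathsf H_I^\top\mathsf H_I$ changes by a matrix of rank at most $2(\rho+1)$.

The function $\varphi$ is a sum of $\nu$ simple fractions with poles off $[0,\infty)$. By the resolvent identity, $\varphi(\mathsf H_I^\top\mathsf H_I)$ changes by a matrix of rank at most $2\nu(\rho+1)$. Since $0\le\varphi\le\lambda$ on $[0,\infty)$, this change has operator norm at most $\lambda$, and hence nuclear norm at most $\Lambda$. For uncut $I$, therefore,
$$\|F_I-F_I'\|_F\le\Lambda,\qquad\|D_I-D_I'\|_F\le3\Lambda.\tag{6}$$
As at most $4J$ windows are cut, (6) shows that $s$ has sensitivity 1.

*Sensitivity of $\widehat S$.* Suppose that both scores are at most $k$. Write
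$$\widehat S=\Big(\sum_{h=1}F_I+\sum_{\text{uncut}}D_I\Big)+\sum_{\text{cut}}\operatorname{clip}(D_I)-\sum_{\text{uncut}}\big(D_I-\operatorname{clip}(D_I)\big).$$

- The bracket telescopes. A cut window has coefficient 0 in it, and an uncut top window has coefficient 1. Any other uncut window has coefficient equal to the weight it receives from cut parents. Only two top windows meet $[1,n]$, so the relevant coefficients sum to at most $8J+2$. By (6), the bracket changes by at most $(8J+2)\Lambda$.
- The second sum changes by at most $4J\cdot6k\Lambda$.
- The third sum has at most $4Jk$ nonzero terms for each dataset. The map $D\mapsto D-\operatorname{clip}(D)$ is 1-Lipschitz, so this sum changes by at most $8Jk\cdot3\Lambda$.

In total, $\|\widehat S-\widehat S'\|_F\le60kJ\Lambda$, and Fact 1 gives privacy for this pair.

If instead one score exceeds $k$, then both are at least $k$. Each dataset then passes the test with probability at most $e^{-\epsilon k/4}\le\delta$, so the two output laws are within total variation distance $\delta$.

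*Accuracy.* For $0\le x\le\lambda/2$, we have $|\varphi(x)-x|\le2^{-\nu}x$. On $Z^\circ$, each $F_I$ is therefore within $2^{-\nu}h\lambda\le\lambda$ of (5). So $\|D_I\|_F\le3\lambda$, the score is at most 1, and no discrepancy is clipped. The sum $\widehat S$ telescopes to the two top windows and is within $2\lambda$ of $Z^{\circ\top}Z^\circ$.

Two ripples raise the score to at most 3 and move $\widehat S$ by at most $120kJ\Lambda$. The test then passes with probability at least $0.99$. With probability at least $0.99$, the noise matrix has operator norm at most $C\sqrt d$ times its entrywise standard deviation. ∎

### D.2 The Filter and the Privacy Guarantee

Let $\chi$ be the indicator of the frequencies within $1/(2\kappa)$ of $\pm\omega_0$, convolved with the probability density on the circle proportional to $\cos^{2M}(\omega/2)$. This density has mass at most $C\sqrt M e^{-cM/\kappa^2}$ outside $|\omega|\le1/(4\kappa)$. For any constant $C_2$, a choice $M=\lceil C\kappa^2\bar rL\rceil$ therefore gives, when $n\ge\kappa$:

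- $0\le\chi\le1$ everywhere;
- $\chi\ge1/2$ within $1/(4\kappa)$ of $\omega_0$;
- $\chi\le n^{-C_2\bar r}$ farther than $1/\kappa$ from $\pm\omega_0$.

Define a real polynomial $\psi$ of degree at most $2M$ by $\psi(e^{i\omega})=e^{iM\omega}\chi(\omega)$. Algorithm 1 applies Proposition 9 to $\psi(N)Z$, with
$$\rho=r+2M+1,\qquad\lambda=C\kappa^4dL.$$
The filter maps ripples of order $r$ to ripples of order $\rho$. Lemma 1 and Proposition 9 give the privacy guarantee.

### D.3 The Accuracy Guarantee

We replace the filtered trajectory by a well-behaved solution of the same recurrence, at the cost of two ripples.

**Choosing a frequency grid.** The $(n\bar r)$-th roots of unity split into $\bar r$ sets of the form $\{\zeta:\zeta^n=w\}$. Each root of $q$ is within $1/(n\bar r)$ of at most one of these points. Since $q$ has at most $r$ roots, one of the sets, say $\Omega$, stays at distance at least $1/(n\bar r)$ from all of them. Factoring $q$ gives
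$$\max_{|z|=1}|q(z)|\le(3n\bar r)^r|q(\zeta)|\qquad(\zeta\in\Omega).$$

On the arc of Assumption 2, the numerators of $G_X$ and $G_\eta$ have norm at most $\kappa\max_{|z|=1}|q(z)|$. Lagrange interpolation at $\bar r$ equally spaced points of that arc extends this bound to the whole circle, with an extra factor $\bar r(C\kappa\bar r)^r$. Thus $\|G_X\|$ and $\|G_\eta\|$ are at most $n^{C\bar r}$ on $\Omega$. Assumption 2 also holds on the conjugate arc, as all coefficients are real. For $C_2$ large enough, we conclude that
$$\|\psi(\zeta)G_X(\zeta)\|\le\kappa,\qquad\|\psi(\zeta)G_\eta(\zeta)\|\le\kappa\qquad(\zeta\in\Omega).\tag{7}$$

**The substitute dataset.** Let $N_w=N+we_1e_n^\top$. This matrix is unitary with spectrum $\Omega$. Define
$$[X^\circ\ \ \eta^\circ]=\operatorname{Re}\Big(\psi(N_w)q(N_w)^{-1}\sum_jN_w^j(W-\mathbb EW)B_j\Big),\qquad Z^\circ=[X^\circ\ \ X^\circ\beta+\eta^\circ].$$
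For $j\le\rho$, the matrices $N_w^j$ and $N^j$ agree outside their first $\rho$ rows. Hence $q(N)\big(\psi(N)(Z-\mathbb EZ)-Z^\circ\big)$ is supported on the first $\rho$ rows, and this difference is a ripple of order $\rho$. Since $(I-N)(1,\dots,1)^\top=e_1$, the matrix $\psi(N)\mathbb EZ$ is also such a ripple, with polynomial $(1-z)q(z)$. So $\psi(N)Z$ is within two ripples of $Z^\circ$.

**Hankel norms.** The centered Gaussian arrays $X^\circ$ and $\eta^\circ$ are independent. By (7), each has covariance at most $\kappa^2I$ when viewed as a vector. Every column of $Z^\circ$ thus has covariance at most $2\kappa^4I$.

For one column $v$, the $h\times h$ Hankel matrix of a window $I$ is, after reversing its rows, a submatrix of a circulant matrix of size $2h$. Its norm is at most $\max_{\zeta^{2h}=1}|\sum_{t\in I}v_t\zeta^t|$. By a Gaussian union bound, with probability at least $0.99$ these maxima are at most $C\kappa^2\sqrt{hL}$ for all windows and columns. Summing over the $d+1$ columns gives $\|\mathsf H_I\|^2\le\lambda/2$. Proposition 9 now yields
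$$\mathcal E:=\|\widetilde S-Z^{\circ\top}Z^\circ\|\le C\kappa^6\bar rd^{3/2}L^4\log^{3/2}(1/\delta)/\epsilon^2.$$

**The remaining signal.** Fix a unit $b\in\mathbb R^d$. Let $\mathcal L_b$ be the complex linear map of the centered inputs whose real part is $X^\circ b$. Its singular values are $\|\psi(\zeta)G_X(\zeta)b\|$ for $\zeta\in\Omega$. All of them are at most $\kappa$, and at least $cn/\kappa$ of them are at least $1/2$.

Every vector in the range of $\operatorname{Im}\mathcal L_b$ solves the homogeneous recurrence after time $\rho$, so this map has rank at most $\rho$. Therefore
$$\mathbb E\|X^\circ b\|^2=\|\mathcal L_b\|_F^2-\|\operatorname{Im}\mathcal L_b\|_F^2\ge cn/\kappa-\rho\kappa^2.$$
Fact 3 and a $1/4$-net of the unit sphere give, with probability at least $0.98$,
$$\|X^{\circ\top}X^\circ-\mathbb EX^{\circ\top}X^\circ\|\le C\kappa^2\sqrt{nd},\qquad\|X^{\circ\top}\eta^\circ\|\le C\kappa^2\sqrt{nd}.$$

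The sample size makes $\rho\kappa^2$, $\kappa^2\sqrt{nd}$ and $\mathcal E$ small multiples of $n/\kappa$. So $\widetilde S_{XX}$ has least singular value at least $c'n/\kappa$ for an absolute constant $c'>0$, and
$$\|\hat\beta-\beta\|=\big\|\widetilde S_{XX}^{-1}(\widetilde S_{Xy}-\widetilde S_{XX}\beta)\big\|\le\frac{C\kappa}n\big(\kappa^2\sqrt{nd}+\kappa\,\mathcal E\big)\le\alpha.$$
All of these events hold together with probability at least $0.95$. ∎
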